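\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}

\begin{document}
\title{A Short Proof of the Adiabatic Tracking Bound for TD-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Walton's finite-time bound for asynchronous stochastic approximation driven by a slowly changing Markov chain, and hence for policy tracking with tabular TD-learning and $Q$-learning. The excess of each coordinate of the error over a deterministic envelope is dominated by a queue, and one Chernoff bound keeps all these queues short. The argument also removes the decay rate of the smallest stationary probability from the noise term. We correct the dependence of one constant in the original statement.
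\end{abstract}

\section{Introduction}

A policy is often modified while it is being evaluated. The chain that generates the data is then time-inhomogeneous, and the value function to be learned moves. \citet{walton} quantified how slow the modification must be for temporal difference (TD) learning to keep up. Suppose that the step size, the change in the transition matrix and the smallest stationary probability decay like $t^{-\gamma_\alpha}$, $t^{-\gamma_P}$ and $t^{-\gamma_\pi}$. His main result, Theorem 2 of that paper, bounds the tracking error at time $T$ by
\[
T^{-(\gamma_P-\gamma_\alpha-\gamma_\pi)}+T^{-(\gamma_\alpha-3\gamma_\pi)/2},
\]
up to constants and logarithms. The proof replaces the indicator of a visit to a state by its stationary probability. This produces a contraction term, two bias terms and two noise terms. The recursion is expanded into weighted sums, estimated, converted back into a recursion and expanded again, with the help of eight lemmas.

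We instead write down a deterministic envelope for the error and check that it is not crossed. While all coordinates lie roughly below the envelope, a visit to a coordinate that sticks out pulls it back on average. Its excess therefore satisfies Lindley's inequality
\[
X_{t+1}\le \max(X_t,0)+\xi_t ,
\]
and it suffices to bound the plain sums $\xi_s+\dots+\xi_t$. A single exponential moment does this, accounting at once for the noise, the irregular visits and the motion of the target.

The reason this works is that, in $\xi_t$, the visit indicator multiplies only the martingale noise and a \emph{deterministic} number. Its correlation with the iterate, which is the usual difficulty with Markovian sampling, never has to be estimated. We need no auxiliary stochastic iterates, Poisson equation, visit counts or epochs.

The result is also stronger: the second term above becomes $T^{-\gamma_\alpha/2}$. Walton conjectured that the condition $\gamma_\alpha>3\gamma_\pi$, which his bound needs for convergence, could be relaxed to $\gamma_\alpha>\gamma_\pi$. In fact it can be dropped.

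\subsection{Relevant Literature}

The model, and the adiabatic theorem of Section~\ref{sec:adiabatic}, are due to \citet{walton}. His analysis of stochastic approximation builds on \citet{qu}, who treat a fixed target and handle the correlation mentioned above by comparing the iterate with its value one mixing time earlier. From these two papers we keep the device of conditioning one mixing time back and splitting a sum into residue classes.

Trapping the iterates in shrinking boxes goes back at least to \citet{tsitsiklis}, and \citet{evendar} made this quantitative using epochs. For a fixed chain and a constant step size, \citet{li} obtain a noise term free of the stationary probabilities. In that setting \citet{peng} argues by induction with two fixed deterministic envelopes, which is the closest argument to ours that we know. Both papers bound a weighted noise sum along the visits to each state, and then need a separate analysis of the visits themselves.

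\citet{chandak} gives an elementary treatment of contractive schemes with martingale noise, by subtracting an averaged noise sequence. \citet{nanda} and \citet{singh} allow time-inhomogeneous chains, even ones that depend on the iterate, by means of the Poisson equation. The fixed point does not move in these three papers. \citet{khodadadian} tracks moving fixed points of affine maps, with an application to policy evaluation from a simulator.

Our queueing tools are classical: the recursion of \citet{lindley} and the exponential bounds of \citet{kingman} and \citet{hajek}. \citet{law} have used Hajek's method for constrained stochastic approximation. Our contribution is the reduction of the asynchronous tracking problem to these tools.

\subsection{Outline}

Section~\ref{sec:model} fixes notation and Section~\ref{sec:adiabatic} proves the adiabatic theorem. Section~\ref{sec:async} contains the new proof of the tracking bound and compares the result with the original statement. Section~\ref{sec:RL} treats TD-learning and $Q$-learning.

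\section{Model and Assumptions}\label{sec:model}

\subsection{Notation}

The state space $\X$ has $n$ elements. For a row vector $v$ let $\|v\|=\frac12\sum_x|v_x|$, so that $\|\lambda-\mu\|$ is the total variation distance between distributions. For a matrix $A$ let $\|A\|=\max_x\|A_{x\cdot}\|$. The supremum norm is $\|\cdot\|_\infty$, and a $\beta$-contraction is a map that is $\beta$-Lipschitz in this norm. Throughout, $0<\beta<1$.

\subsection{Markov Chains}

Let $P^{(1)},P^{(2)},\dots$ be a fixed sequence of irreducible transition matrices with stationary distributions $\pi^{(1)},\pi^{(2)},\dots$. The chain $(\hat x_t)_{t\ge1}$ is adapted to a filtration $(\F_t)$ and satisfies
$\Prob(\hat x_{t+1}=y\mid\F_t)=P^{(t)}_{\hat x_t y}$.
The \emph{coefficient of ergodicity} $\rho(P)$ is the least nonnegative constant such that
\begin{equation}\label{eq:rho}
\|vP\|\le\rho(P)\|v\|\qquad\text{whenever }\textstyle\sum_xv_x=0 .
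\end{equation}
See \citet{seneta} for background.

\subsection{Tabular TD-learning and $Q$-learning}

Let $r:\X\to\mathbb R$ be a reward with $\|r\|_\infty\le r_{\max}$. Both algorithms start from $R_1=0$ and change only the visited coordinate:
\begin{equation}\label{eq:RL}
R_{t+1}(\hat x_t)=R_t(\hat x_t)+\alpha_t\big[r(\hat x_t)+\beta\,VR_t(\hat x_{t+1})-R_t(\hat x_t)\big].
\end{equation}
For TD(0), $VR=R$. For $Q$-learning, $\X$ consists of state--action pairs and $VR(s,a)=\max_{a'}R(s,a')$. In both cases $V0=0$ and $V$ is $1$-Lipschitz, so
\begin{equation}\label{eq:Bellman}
F_tR=r+\beta P^{(t)}VR
\end{equation}
is a $\beta$-contraction. Its fixed point $R_t^\star$ is the discounted reward function, respectively the optimal $Q$-function, under $P^{(t)}$.

\section{Adiabatic Theorem}\label{sec:adiabatic}

The following is Theorem 1 of \citet{walton}. Its proof is a standard telescoping argument, which condenses the original and involves no new idea. Only part a) is used later.

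\begin{theorem}\label{thm:adiabatic}
Let $\lambda,\mu$ be distributions and let $P$ be a transition matrix. Write $\lambda_t=\lambda P^{(1)}\cdots P^{(t)}$, $\rho_T=\rho(P^{(T)})$ and $\Delta_t=\|P^{(t)}-P^{(t-1)}\|$.

\noindent a) We have
\[
\|\lambda_T-\mu P^T\|\le\|\lambda-\mu\|\rho(P)^T+\sum_{t=1}^T\|P^{(t)}-P\|\rho(P)^{T-t}.
\]
b) If $\Delta_t\to0$ and $\limsup_T\rho_T<1$, then $\|\lambda_T-\pi^{(T)}\|\to0$.

\noindent c) If $\Delta_t\le\phi_t$ for a positive decreasing sequence $\phi_t$, and $\rho_T<1$, then
\[
\|\lambda_T-\pi^{(T)}\|\le\phi_{\lceil T/2\rceil}\frac{\rho_T}{(1-\rho_T)^2}
+\frac{\rho_T^{T/2+1}}{1-\rho_T}\sum_{t\le T/2}\phi_t+\|\lambda-\pi^{(T)}\|\rho_T^T .
\]
\end{theorem}

\begin{proof}
With $\lambda_0=\lambda$,
\[
\lambda_T-\mu P^T=(\lambda-\mu)P^T+\sum_{t=1}^T\lambda_{t-1}(P^{(t)}-P)P^{T-t}.
\]
The vector $\lambda_{t-1}(P^{(t)}-P)$ has sum zero and norm at most $\|P^{(t)}-P\|$, so \eqref{eq:rho} gives a). Now take $P=P^{(T)}$ and $\mu=\pi^{(T)}$, use $\|P^{(t)}-P^{(T)}\|\le\sum_{s=t+1}^T\Delta_s$, and sum over $t$ first:
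\[
\|\lambda_T-\pi^{(T)}\|\le\|\lambda-\pi^{(T)}\|\rho_T^T+\frac{\rho_T}{1-\rho_T}\sum_{j=0}^{T-2}\Delta_{T-j}\,\rho_T^{\,j}.
\]
Dominated convergence gives b). Separating $j<T/2$ from $j\ge T/2$ gives c).
\end{proof}

\subsection{Discounted Reward Processes}

For the applications in Section~\ref{sec:RL} we also need to know how fast the target moves.

\begin{lemma}\label{lem:lip}
The fixed points of \eqref{eq:Bellman} satisfy $\|R_t^\star\|_\infty\le r_{\max}/(1-\beta)$ and
\[
\|R_{t+1}^\star-R_t^\star\|_\infty\le\frac{2\beta r_{\max}}{(1-\beta)^2}\|P^{(t+1)}-P^{(t)}\|.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\|R_t^\star\|_\infty\le r_{\max}+\beta\|R_t^\star\|_\infty$. For the second, contraction gives
\[
(1-\beta)\|R_{t+1}^\star-R_t^\star\|_\infty\le\|F_{t+1}R_t^\star-F_tR_t^\star\|_\infty\le2\beta\|P^{(t+1)}-P^{(t)}\|\,\|R_t^\star\|_\infty .\qedhere
\]
\end{proof}

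\section{Asynchronous Stochastic Approximation}\label{sec:async}

Now let $F_t$ be any $\beta$-contractions of $\mathbb R^\X$ with $\|F_tR\|_\infty\le\beta\|R\|_\infty+F_{\max}$, and let $R_t^\star$ be their fixed points. The $F_t$ may be random. Starting from $R_1=0$, set
\begin{equation}\label{eq:SA}
R_{t+1}(x)=R_t(x)+\alpha_t\,\mathbb I[\hat x_t=x]\,\big[F_tR_t(x)-R_t(x)+\epsilon_t\big].
\end{equation}
The noise is a bounded martingale difference sequence: $\epsilon_t$ is $\F_{t+1}$-measurable, $\E[\epsilon_t\mid\F_t]=0$ and $|\epsilon_t|\le\epsilon_{\max}$. As in \citet{walton}, we assume that
\begin{equation}\label{eq:rates}
\alpha_t=\frac{C_\alpha}{t^{\gamma_\alpha}},\qquad
\min_x\pi^{(t)}(x)\ge\sigma_t:=\frac{C_\pi}{t^{\gamma_\pi}},\qquad
\|P^{(t+1)}-P^{(t)}\|\le\frac{C_P}{t^{\gamma_P}},\qquad
\rho(P^{(t)})\le\rho ,
\end{equation}
where $C_\alpha,\gamma_\alpha,\rho\in(0,1)$, $C_\pi,C_P,\gamma_P>0$, $\gamma_\pi\ge0$ and $\theta:=1-\gamma_\alpha-\gamma_\pi>0$, and that
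\[
\|R_{t+1}^\star-R_t^\star\|_\infty\le K\|P^{(t+1)}-P^{(t)}\| .
\]

Let $R_{\max}>0$ be any constant that bounds all $\|R_t\|_\infty$ and $\|R_t^\star\|_\infty$. The value $(F_{\max}+\epsilon_{\max})/(1-\beta)$ is such a bound, by induction, because each update is a convex combination of $R_t(x)$ and $F_tR_t(x)+\epsilon_t$. Put
\[
B=\epsilon_{\max}+2(1-\beta)R_{\max},\qquad k=\max(\gamma_\alpha,\gamma_P).
\]

\begin{theorem}\label{thm:main}
Let $T\ge2$, $\delta\in(0,1)$ and $\tau=\lceil4\log T/|\log\rho|\rceil$. With probability greater than $1-\delta$,
\begin{align}
\|R_{T+1}-R_{T+1}^\star\|_\infty\le{}&2R_{\max}D_0\exp\Big\{-(1-\beta)C_\alpha C_\pi\frac{T^\theta-1}{\theta}\Big\}\label{eq:t1}\\
&+\frac{5B}{1-\beta}\sqrt{(\tau+1)\log\frac{2nT^2}{\delta}}\;\frac1{T^{\gamma_\alpha/2}}\label{eq:t2}\\
&+\frac{D_bK}{1-\beta}\,\frac1{T^{\gamma_P-\gamma_\alpha-\gamma_\pi}}\label{eq:t3}\\
&+\frac{2R_{\max}D_{b'}}{(1-\rho)^2}\,\frac1{T^{\gamma_P-\gamma_\pi}}+\frac{4R_{\max}}{C_\pi T^3},\label{eq:t4}
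\end{align}
where $D_0=e^{2k/\theta}$, $D_b=2C_P/(C_\alpha C_\pi)$ and $D_{b'}=2^{1+\gamma_P}C_P/C_\pi$.
\end{theorem}

The four lines are the costs of the initial condition, the noise, the motion of the target and the distance of the chain from equilibrium. All of them tend to zero when $\gamma_P>\gamma_\alpha+\gamma_\pi$. Section~\ref{sec:compare} deduces Walton's inequality from this one.

The proof uses one fact about the chain, which is Lemma~\ref{lem:visit} below: for $t\ge2\tau$ and every $x$,
\begin{equation}\label{eq:visit}
\Prob(\hat x_t=x\mid\F_{t-\tau})\ge\sigma_t-\eta_t,
\qquad\text{where }\ \eta_t:=\frac1{T^4}+\frac{2^{\gamma_P}C_P}{(1-\rho)^2\,t^{\gamma_P}}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $e_t=R_t-R_t^\star$, $\kappa=1-\beta$, $M=2R_{\max}$, $p_t=\alpha_t\sigma_t$ and $d_t=KC_Pt^{-\gamma_P}$. Thus $\|e_t\|_\infty\le M$, $0<p_t<1$, and the target moves by at most $d_t$ at time $t$. Choose a margin $g$ and a Chernoff parameter $\nu$ by
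\[
L=(\tau+1)\log(2nT^2/\delta),\qquad g=B\sqrt{L/T^{\gamma_\alpha}},\qquad\nu=L/g .
\]
The envelope will relax towards the decreasing level
\[
w_t=\Big(\frac Tt\Big)^k\Big(\frac{2g}{\kappa}+\frac{d_T}{\kappa p_T}+\frac{M\eta_T}{\sigma_T}\Big).
\]
Since $\nu B^2\alpha_t=C_\alpha g\,(T/t)^{\gamma_\alpha}$, comparing powers of $T/t$ shows that
\begin{equation}\label{eq:w}
\kappa w_t\ge g+\nu B^2\alpha_t+d_t/p_t+\kappa M\eta_t/\sigma_t\qquad(t\le T).
\end{equation}
Let $t_0$ be the first time at which $w_t\le M$, and define the envelope by
\begin{equation}\label{eq:y}
y_t=M\quad(t\le t_0),\qquad y_{t+1}=y_t-\kappa p_t(y_t-w_t)\quad(t\ge t_0).
\end{equation}
By induction, $w_t\le y_t\le M$ for $t\ge t_0$. We show that, with probability greater than $1-\delta$,
\begin{equation}\label{eq:claim}
\|e_t\|_\infty\le y_t+g
\end{equation}
for all $t\le T+1$. This is automatic for $t\le t_0$.

\medskip\noindent\emph{Step 1: Lindley's inequality.}
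Fix a state $x$ and a sign $\pm$. For $t\ge t_0$ put
\begin{gather*}
X_t=\pm e_t(x)-y_t,\qquad a_t=\alpha_t\mathbb I[\hat x_t=x],\qquad h_t=\kappa y_t-g,\\
\xi_t=a_t(\pm\epsilon_t-h_t)+d_t+y_t-y_{t+1}.
\end{gather*}
The update \eqref{eq:SA} reads
\[
e_{t+1}(x)=(1-a_t)e_t(x)+a_t\big[F_tR_t(x)-F_tR_t^\star(x)+\epsilon_t\big]+R_t^\star(x)-R_{t+1}^\star(x).
\]
If \eqref{eq:claim} holds at time $t$, then $\|F_tR_t-F_tR_t^\star\|_\infty\le\beta y_t+g=y_t-h_t$, and therefore
\[
X_{t+1}\le(1-a_t)X_t+\xi_t\le\max(X_t,0)+\xi_t .
\]
Also $X_{t_0}\le0$. So if \eqref{eq:claim} holds up to time $t$, then $X_{t+1}\le\max_{t_0\le s\le t}(\xi_s+\dots+\xi_t)$. By induction, \eqref{eq:claim} holds up to time $T+1$ on the event that
\begin{equation}\label{eq:good}
\xi_s+\dots+\xi_t\le g\qquad\text{for all }t_0\le s\le t\le T,\text{ all }x\text{ and both signs.}
\end{equation}

\medskip\noindent\emph{Step 2: one Chernoff bound.}
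Let $t_0\le t\le T$. Since $B\ge\kappa M$, we have $M\ge w_t\ge2M\sqrt{L/t^{\gamma_\alpha}}$. Hence $t\ge4L\ge2\tau$, and \eqref{eq:visit} applies.

By \eqref{eq:w} and $w_t\le y_t\le M$, we have $\nu B^2\alpha_t\le h_t\le\kappa M\le B$. It follows that $|\pm\epsilon_t-h_t|\le B$, that $\nu\alpha_tB\le1$, and that the deterministic number $v_t=h_t-\nu B^2\alpha_t$ lies in $[0,\kappa M]$. Using $e^u\le1+u+u^2$ for $|u|\le1$, and $a_t^2=\alpha_ta_t$, we get
\[
\E\big[e^{\nu a_t(\pm\epsilon_t-h_t)}\bigm|\F_t\big]\le1-\nu a_th_t+\nu^2a_t^2B^2=1-\nu a_tv_t .
\]
By \eqref{eq:visit}, \eqref{eq:w} and \eqref{eq:y} in turn,
\[
\E[a_tv_t\mid\F_{t-\tau}]\ge p_t\big(v_t-\kappa M\eta_t/\sigma_t\big)\ge d_t+\kappa p_t(y_t-w_t)=d_t+y_t-y_{t+1}.
\]
As $1-u\le e^{-u}$, these two displays give
\[
\E\big[e^{\nu\xi_t}\bigm|\F_{t-\tau}\big]\le1 .
\]
Split any sum $S$ in \eqref{eq:good} as $S_0+\dots+S_\tau$, according to the residue of the index modulo $\tau+1$. Each $\xi_u$ is $\F_{u+1}$-measurable, so successive conditioning gives $\E e^{\nu S_j}\le1$. By convexity $\E e^{\nu S/(\tau+1)}\le1$, and so
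\[
\Prob(S>g)\le e^{-\nu g/(\tau+1)}=\frac{\delta}{2nT^2}.
\]
There are fewer than $2nT^2$ sums, so \eqref{eq:good} has probability greater than $1-\delta$.

\medskip\noindent\emph{Step 3: the height of the envelope.}
Let $t_1$ be the first time at which $\kappa tp_t=\kappa C_\alpha C_\pi t^\theta\ge2k$. For $t\ge t_1$ we have $2(w_t-w_{t+1})\le2kw_t/t\le\kappa p_tw_t$. The recursion in \eqref{eq:y} holds with ``$\le$'' also for $t<t_0$, so
\[
y_{t+1}-2w_{t+1}\le(1-\kappa p_t)(y_t-2w_t)\qquad(t\ge t_1).
\]
Therefore $y_{T+1}\le2w_T+M\exp\{-\kappa\sum_{t=t_1}^Tp_t\}$, which is also true if the sum is empty. Comparison with integrals gives
\[
\kappa\sum_{t<t_1}p_t\le\kappa C_\alpha C_\pi\frac{(t_1-1)^\theta}{\theta}\le\frac{2k}\theta,
\qquad
\sum_{t\le T}p_t\ge C_\alpha C_\pi\frac{T^\theta-1}{\theta}.
\]
So the exponential term is at most \eqref{eq:t1}. By the definition of $w_T$, the remainder $2w_T+g$ is at most the sum of \eqref{eq:t2}, \eqref{eq:t3} and \eqref{eq:t4}. The theorem now follows from \eqref{eq:claim} at time $T+1$.
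\end{proof}

\subsection{Lemma for Theorem~\ref{thm:main}}

The following is essentially Lemma 9 of \citet{walton}.

\begin{lemma}\label{lem:visit}
Inequality \eqref{eq:visit} holds for all $t\ge2\tau$ and $x\in\X$.
\end{lemma}

\begin{proof}
For $1\le j\le\tau$ we have $\|P^{(t-j)}-P^{(t)}\|\le jC_P(t/2)^{-\gamma_P}$. Apply Theorem~\ref{thm:adiabatic}a) to $P^{(t-\tau)},\dots,P^{(t-1)}$, with $\lambda$ the point mass at $\hat x_{t-\tau}$, $P=P^{(t)}$ and $\mu=\pi^{(t)}$. This gives
\[
\big\|\Prob(\hat x_t=\cdot\mid\F_{t-\tau})-\pi^{(t)}\big\|\le\rho^\tau+C_P(t/2)^{-\gamma_P}\sum_{j\ge1}j\rho^{j-1}\le\eta_t .
\]
Since $\pi^{(t)}(x)\ge\sigma_t$, the claim follows.
\end{proof}

\subsection{Comparison with the Original Statement}\label{sec:compare}

We start time at $1$, where the step size is defined, and round the lag $\tau$ up to an integer. With these conventions, the bound in Theorem 2 of \citet{walton} is
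\begin{equation}\label{eq:original}
\begin{split}
&2R_{\max}e^{(1-\beta)\tau}\exp\Big\{-\frac{T^\theta-1}\theta\Big\}
+\frac{D_a}{1-\beta}\,\frac{\sqrt{\tau\log(2T\tau/\delta)}}{T^{(\gamma_\alpha-3\gamma_\pi)/2}}
+\frac{D_bK}{(1-\beta)T^{\gamma_P-\gamma_\alpha-\gamma_\pi}}\\
&\qquad+\frac{2R_{\max}D_{b'}}{(1-\rho)^2(1-\beta)T^{\gamma_P-\gamma_\pi}}
+\frac{8R_{\max}\log T}{(1-\rho)^2T^3}+\frac{2R_{\max}}{T^3}.
\end{split}
\end{equation}
The constants are stated there to depend only on the six parameters $C_\alpha,C_\pi,C_P,\gamma_\alpha,\gamma_\pi,\gamma_P$. For $D_a$ this needs correcting.

\paragraph{$D_a$ must depend on $\beta$ and on the scale of the problem.}
Take one state, no noise, $F_tR=\beta R+(1-\beta)c$ with $c>0$, and $\alpha_t=\frac12t^{-3/4}$. The assumptions hold with $R_{\max}=c$, $K=\gamma_\pi=0$, $C_\pi=C_P=1$, $\gamma_P=2$ and $\rho=\frac12$. For $1-\beta=\frac14T^{-1/4}$, the error at time $T+1$ is
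\[
c\prod_{t\le T}\big(1-(1-\beta)\alpha_t\big)\ge c\Big(1-(1-\beta)\sum_{t\le T}\alpha_t\Big)\ge\frac c2 .
\]
But for fixed $\delta$, \eqref{eq:original} is $c\cdot o(1)+D_a\,O(T^{-1/8}\log T)$. So $D_a$ must grow both with $c$ and as $\beta\to1$.

Two slips at the end of the original proof account for this. The factor $\epsilon_{\max}$ in the noise estimate is left out of the final bound, and the factor $(1-\beta)C_\alpha C_\pi<1$ is discarded from a negative exponent. The exponent in \eqref{eq:t1} is exactly the one obtained there before that step.

\paragraph{Theorem~\ref{thm:main} implies \eqref{eq:original} with this dependence allowed.}
Taking $t=1$ in \eqref{eq:rates} gives $n\le1/C_\pi$, and so
\[
(\tau+1)\log(2nT^2/\delta)\le2\big(2+\log(1/C_\pi)\big)\,\tau\log(2T\tau/\delta).
\]
Also $2R_{\max}\le B/(1-\beta)$. Hence \eqref{eq:t2} and the last term of \eqref{eq:t4} are covered by the second term of \eqref{eq:original}, with $D_a/B$ depending only on $C_\pi$. The term \eqref{eq:t3} and the first term of \eqref{eq:t4} are no larger than their counterparts. Finally, \eqref{eq:t1} is at most $DR_{\max}T^{-\gamma_\alpha/2}$ for all $T$, where $D$ depends only on $\beta$ and the six parameters, so it too is absorbed by enlarging $D_a$.

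Thus \eqref{eq:original} holds exactly as displayed, for all $T\ge2$, once $D_a$ may depend on $B$ and $\beta$. Theorem~\ref{thm:main} itself is the form in which all dependence on these two quantities is explicit.

\section{Application to Tabular Reinforcement Learning}\label{sec:RL}

Theorems 3 and 4 of \citet{walton} follow together, with the same correction and the same improvement.

\begin{theorem}
Under \eqref{eq:rates}, the TD(0) and $Q$-learning iterates \eqref{eq:RL} satisfy the bound of Theorem~\ref{thm:main} with
\[
R_{\max}=\frac{r_{\max}}{1-\beta},\qquad B=\frac{2r_{\max}}{1-\beta},\qquad K=\frac{2\beta r_{\max}}{(1-\beta)^2}.
\]
\end{theorem}

\begin{proof}
Each update is a convex combination of the old value and $r(\hat x_t)+\beta VR_t(\hat x_{t+1})$, so $\|R_t\|_\infty\le R_{\max}$ by induction. The rule \eqref{eq:RL} is \eqref{eq:SA} with the operators \eqref{eq:Bellman} and
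\[
\epsilon_t=\beta\big[VR_t(\hat x_{t+1})-(P^{(t)}VR_t)(\hat x_t)\big].
\]
This is a martingale difference sequence bounded by $2\beta R_{\max}$, which gives the value of $B$. Lemma~\ref{lem:lip} bounds $R_t^\star$ and supplies $K$.
\end{proof}

\section{Conclusions and Future Work}

The tracking bound rests on a pathwise comparison with a queue and one exponential moment. Under the standing assumption $\gamma_\alpha+\gamma_\pi<1$, the single condition $\gamma_P>\gamma_\alpha+\gamma_\pi$ is enough for tracking.

We did not use the original assumption that the operators $F_t$ are independent of the chain, and the law of the chain entered only through \eqref{eq:visit}. A natural next step is to establish such a lower bound on visit probabilities when the policy is computed from the iterates, as in actor--critic methods. Function approximation would need a different argument, since Step 1 works one coordinate at a time.

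\end{document}
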